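# The Price of Plug-in Routing: A Logarithm for Two Metrics, a Cube Root for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A plug-in LLM router predicts one table of metrics per query, such as the error and cost of each model, and uses that table for every trade-off between the metrics. We determine the worst-case statistical price of this design over all classes of data distributions. Suppose that routers retrained for each trade-off attain excess risk $r$ from $n$ samples. With two metrics, we convert them into a plug-in router with excess risk $O(r\log(1/r))$, using no data, for any number of models. The logarithm is necessary. With three or more metrics, plug-in routing can be polynomially suboptimal: for a fixed pool of at least four models and fast rates $r$, its worst-case risk has exact order $(r\log n/n)^{1/3}$. With four metrics and a large pool, a rate of $\log n/n$ can degrade to $\sqrt{\log n/n}$, and no further.

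## 1 Introduction

An LLM router sends each query to one of $M$ models. The right choice depends on how the user weighs $K$ metrics, such as error, cost and latency, and these weights change often. One could train a new router for every weight vector. A cheaper design predicts an $M\times K$ table for the query and selects the row with the smallest weighted sum.

This is the design of CARROT (Somerstep et al., 2025). Its authors argue that it sacrifices no statistical efficiency, and they propose adding metrics beyond cost and accuracy. Their evidence is a minimax theorem for one class of distributions, defined by Hölder smoothness, a strong density condition and a margin condition. Such assumptions are hard to justify for text. This leaves the underlying question open: *does serving every trade-off from one table ever cost data?*

We answer this question for arbitrary classes of distributions. The answer depends on the number of metrics.

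**Theorem 1.1 (Theorems 3.1–3.3, informal).** *With two metrics, plug-in routing is minimax optimal in every class of distributions, up to one unavoidable logarithm. With three or more metrics, it is still optimal at rates slower than $\sqrt{\log n/n}$. At faster rates it can lose a polynomial factor, whose exact order we determine.*

For example, suppose that unrestricted routers attain risk $\varepsilon=\log n/n$. The worst-case order of the best plug-in risk is then as follows.

| Metrics | Models | Plug-in risk |
|---|---|---|
| $K=2$ | any $M\ge4$ | $\varepsilon\log n$ |
| $K\ge3$ | fixed $M\ge4$ | $\varepsilon^{2/3}$ |
| $K\ge4$ | $M\ge\varepsilon^{-1/2}$ | $\varepsilon^{1/2}$ |

The lower bounds apply to every method of producing the table. They hold even if only one of the metrics is unknown.

### 1.1 Paper outline

Section 2 defines the problem and gives the conversion algorithm for two metrics. Section 3 states the lower and upper bounds. Section 4 discusses their scope. All proofs are in Appendix A.

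### 1.2 Related literature

**Routing and multi-objective learning.** Predictive routers were developed by Shnitzer et al. (2023), Hu et al. (2024) and Ong et al. (2024), among others. We use the formulation of Somerstep et al. (2025). Boominathan et al. (2020) compare regression-based and directly trained treatment policies in a similar setting. Wegel et al. (2025) study the sample complexity of learning a separate predictor for every trade-off.

**Minimax studies of plug-in rules.** Yang (1999), Audibert and Tsybakov (2007), and Hu, Kallus and Mao (2022) establish optimal or fast rates for plug-in rules in specified classes. For a single task, every decision rule is the plug-in rule of some table. The restriction studied here arises because one table must serve many tasks.

**Omniprediction.** An omnipredictor serves many losses at once (Gopalan et al., 2022). Noarov et al. (2025), Okoroafor et al. (2025), and Gibbs and Tibshirani (2025) obtain such guarantees with additive error $\tilde O(n^{-1/2})$. The last of these papers is closest to ours, since it merges separately trained threshold classifiers using fresh data. The square-root branch of Theorem 3.3 is a result of this known type. An additive $n^{-1/2}$ says nothing about whether fast rates are preserved, which is our main subject.

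Rivkin et al. (2026) separate omniprediction with two label classes from omniprediction with three. They use very large families of losses, and their separation occurs at rates slower than $n^{-1/2}$. Our family of losses is finite-dimensional, and our separation occurs at faster rates.

**Reductions.** Probing (Langford and Zadrozny, 2005) and ironing (Hartline and Lucier, 2010) make a one-parameter family of decisions monotone, with a guarantee on average over the parameter. Repair by binary search is familiar from monotonicity reconstruction (Saks and Seshadhri, 2010). These methods use a known order on the decisions. We need a guarantee at every trade-off, and the order of the models is unknown when their costs must be predicted.

**Tools.** The proof of Theorem 3.3 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and the exploration-by-optimization template (Lattimore and György, 2021; Foster et al., 2022). Its smoothing step also appears in Rivkin et al. (2026). The lower bounds use the standard second-moment method for mixtures.

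## 2 Routing problem and plug-in approach

### 2.1 Notation and preliminaries

An observation is a query $X$ together with a table $Y\in[0,1]^{M\times K}$ of metrics, where smaller is better. We observe i.i.d. draws from a distribution $P$ and write $\Phi(x)=\mathbb E[Y\mid X=x]$. Throughout, $K\ge2$ and $n\ge 3$, spaces are standard Borel, and maps are Borel measurable.

A trade-off is a point $\mu$ of the simplex $\Delta^{K-1}$. For a table $T$ with rows $T_m$, let

$$\operatorname{reg}_T(\mu,m)=\langle\mu,T_m\rangle-\min_{m'}\langle\mu,T_{m'}\rangle .$$

This function is convex in $\mu$, and it is convex and positively homogeneous in $T$. For tables with entries in $[0,1]$ it is 1-Lipschitz in $\mu$ for the $\ell_1$ norm.

We write $\|T\|_\infty$ for the largest absolute entry and $\|T\|^2$ for the mean squared entry. When $K=2$, we identify $\lambda\in[0,1]$ with $\mu=(1-\lambda,\lambda)$.

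### 2.2 The routing problem

A router $g$ assigns a possibly random model $g(x,\mu)$ to each query and trade-off. Its excess risk is

$$\mathcal E_P(\mu,g)=\mathbb E\,\operatorname{reg}_{\Phi(X)}\big(\mu,g(X,\mu)\big),$$

where the expectation covers the query and the router's randomness. The goal is to do well at all trade-offs. The minimax risk of a class $\mathcal P$ is therefore

$$R_n(\mathcal P)=\inf_{\hat g}\ \sup_{P\in\mathcal P}\ \mathbb E\sup_\mu\mathcal E_P(\mu,\hat g).$$

The infimum is over all algorithms that use $n$ samples, including those that retrain for each $\mu$.

### 2.3 Plug-in approach

Let $h_T(\mu)$ be the smallest index minimizing $\langle\mu,T_m\rangle$. A *plug-in router* produces a possibly random table $T(x)$ without seeing $\mu$, and then chooses $h_{T(x)}(\mu)$. CARROT is the case where $T(x)$ is a regression estimate of $\Phi(x)$. We write $R_n^{\rm plug}(\mathcal P)$ for the minimax risk over algorithms that output plug-in routers.

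**Lemma 2.1.**

*(a) For every table $T$ and model $m$, the set $\{\mu:h_T(\mu)=m\}$ is convex.*

*(b) Let $K=2$. Divide $[0,1]$ into consecutive closed intervals of positive length, labeled by distinct models. Then there is a table in $[0,1]^{M\times2}$ whose minimizers at each $\lambda$ are exactly the labels of the intervals containing $\lambda$.*

With two metrics, it is thus enough to modify a router so that each model occupies one interval. The difficulty is that we cannot tell which of the router's decisions are mistakes. The following procedure needs no such knowledge.

> **Conversion for two metrics.** The input is a router $g$, a query $x$ and a resolution $\delta\in(0,1]$. Begin with the single *gap* $[0,1]$, whose endpoints carry no label.
>
> 1. While the longest gap $[a,b]$ has length at least $\delta$, split it at a point $z$ drawn uniformly from its middle third. Draw a model $m(z)$ from $g(x,z)$. Label $z$ by the first rule that applies:
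>    - **(i)** If $a$ and $b$ carry the same label, give that label to $z$.
>    - **(ii)** If no point carries the label $m(z)$, give it to $z$, and call $z$ the *anchor* of $m(z)$.
>    - **(iii)** Give $z$ the label of $a$ if the anchor of $m(z)$ lies to the left of $z$, and the label of $b$ otherwise.
> 2. Extend the labels to $[0,1]$ using the nearest labeled point. Output the table from Lemma 2.1(b).

Each rule keeps the points with any given label consecutive, so step 2 is valid.

## 3 Statistical efficiency of plug-in routing

### 3.1 The worst-case price

We impose no smoothness, density or margin assumptions. For given $M$ and $K$, define

$$W(n,r)=\sup\big\{R^{\rm plug}_{2n}(\mathcal P):R_n(\mathcal P)\le r\big\},$$

where $\mathcal P$ ranges over all classes on all query spaces. The plug-in learner receives $2n$ samples to allow sample splitting. The upper bound for two metrics does not use the extra samples. From now on, $\varepsilon=\log n/n$.

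### 3.2 The lower bound

**Theorem 3.1 (Lower bound).** *For each $\eta>0$ there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $M\ge4$ and $\varepsilon\le r\le n^{-1/2-\eta}$. Then there is a class $\mathcal P$, in which all metrics but the first are known functions of the query, with two properties.*

1. *One fixed router $g$ has $\mathcal E_P(\mu,g)\le r$ for all $P\in\mathcal P$ and all $\mu$.*
2. *Every plug-in router $\hat g$ trained on $2n$ samples satisfies*

$$\sup_{P\in\mathcal P}\ \sup_\mu\ \mathbb E\,\mathcal E_P(\mu,\hat g)\ \ge\ \begin{cases}c\,r\log n,&K=2,\\ c\,(N_*r\varepsilon)^{1/3},&K\ge3.\end{cases}$$

*Here $N_*=\min\{M,\sqrt\varepsilon/r,\,r/\varepsilon\}$ for $K=3$, and $N_*=\min\{M,\sqrt\varepsilon/r\}$ for $K\ge4$.*

The construction uses pairs of nearly identical models, which we call twins. Depending on an unknown parameter, the first twin is needed at one end of a segment of trade-offs, or the second twin is needed in its middle. An unrestricted router can prepare for all these cases at once. By Lemma 2.1(a), a table cannot.

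When $K\ge3$, the segments of different queries can point in different directions. Two distant trade-offs then rarely share a segment, so the unrestricted router's mistakes are spread thinly over the simplex.

### 3.3 The upper bounds

**Theorem 3.2 (Two metrics).** *Let $K=2$. The conversion of Section 2.3 calls $g$ at most $3/\delta$ times per query. Its output $g'$ satisfies, for every $P$ and every $\lambda\in[0,1]$,*

$$\mathcal E_P(\lambda,g')\le C\int_0^1\frac{\mathcal E_P(\nu,g)}{|\lambda-\nu|+\delta}\,d\nu+2\delta,$$

*where $C$ is an absolute constant. In particular, for every class $\mathcal P$ and $0<r\le1$, if $R_n(\mathcal P)\le r$ then $R_n^{\rm plug}(\mathcal P)\le C'r\log(2/r)$, with $C'$ absolute.*

The bound does not depend on $M$. It is affine in the excess risk of $g$, so it also applies to routers whose guarantees hold in expectation separately at each trade-off.

**Theorem 3.3 (Any number of metrics).** *Let $\beta=K\log(Kn)/n$, let $r\ge\beta$, and put*

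$$D=\min\big\{(MKr\beta)^{1/3},\ \sqrt\beta\big\}.$$

*Let a router $\hat g$ and an estimator $\widehat\Phi$ with values in $[0,1]^{M\times K}$ be trained on $n$ samples. From $n$ further samples one can construct a plug-in router $g'$, with table $T(x)$, that has the following property. For every $P$ with $\mathbb E\sup_\mu\mathcal E_P(\mu,\hat g)\le r$,*

$$\mathbb E\sup_\mu\mathcal E_P(\mu,g')\le r+CD$$

*and*

$$\mathbb E\|T(X)-\Phi(X)\|^2\le\mathbb E\|\widehat\Phi(X)-\Phi(X)\|^2+CD,$$

*where $C$ is an absolute constant.*

The second inequality says that the table also predicts the metrics nearly as well as any given regression method.

Apply Theorem 3.3 with $\max\{r,\beta\}$ in place of $r$. Together with Theorems 3.1 and 3.2, this gives the exact price.

**Corollary 3.4 (The price of plug-in routing).** *Fix $K$, $M\ge4$ and $\eta>0$. For large $n$ and $\varepsilon\le r\le n^{-1/2-\eta}$,*

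$$W(n,r)\asymp\begin{cases}r\log n,&K=2,\\ (r\log n/n)^{1/3},&K\ge3.\end{cases}$$

*For $K=2$ the constants do not depend on $M$. For $K\ge4$, with constants that do not depend on $M$,*

$$W(n,r)\asymp\min\big\{(Mr\varepsilon)^{1/3},\sqrt\varepsilon\big\}.$$

*At slow rates there is no price: if $K$ is fixed and $r/\sqrt\varepsilon\to\infty$, then $W(n,r)\le(1+o(1))r$.*

The polynomial gap does not require the class to change with the sample size.

**Corollary 3.5 (A single class).** *For $K=3$ and $M=4$, there is one class $\mathcal P$ such that, for infinitely many $n$, both $R_n(\mathcal P)\le\log n/n$ and $R^{\rm plug}_{2n}(\mathcal P)\ge c(\log n/n)^{2/3}$.*

## 4 Discussion

For cost and accuracy, the efficiency of the plug-in design holds far beyond Hölder classes, up to a logarithm. Adding a third metric removes this guarantee, even if that metric is known exactly. This does not contradict Somerstep et al. (2025), whose theorem concerns one particular class.

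The results have some limits.

- The upper bounds use randomized tables. The lower bounds allow them too.
- The table in Theorem 3.2 is built for routing and need not estimate $\Phi$ accurately.
- The procedure in Theorem 3.3 takes $r$ as an input and is not computationally efficient.
- The hard classes contain nearly identical models. We make no claim about the size of the gap on existing benchmarks.

We leave open the exact price for $M\in\{2,3\}$, and the exact dependence on $M$ when $K=3$ and $M\gg r/\varepsilon$.

## A Supplementary results and proofs

### A.1 Proof of Lemma 2.1

In (a), the set is an intersection of open and closed halfspaces with the simplex.

For (b), let the labels be $k_1,\dots,k_J$ and the breakpoints be $b_1<\dots<b_{J-1}$. A row of the table is the same thing as an affine function of $\lambda$. Set $f_{k_1}=0$ and $f_{k_{i+1}}(\lambda)=f_{k_i}(\lambda)-(\lambda-b_i)/J$. Give every unused model the constant function 2.

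Then $f_{k_{i+1}}<f_{k_i}$ exactly when $\lambda>b_i$, with equality at $b_i$. So the minimizers are as required. A common shift and positive rescaling puts all entries in $[0,1]$. ∎

### A.2 The upper bound for two metrics

*Proof of Theorem 3.2.* Gaps are split in order of nonincreasing length. Hence, when a gap of length $L$ is split, every existing gap has length at least $L/3$. All final gaps have length at least $\delta/3$, which bounds the number of calls.

Fix $x$ and $\lambda$, and drop the subscript $\Phi(x)$ from $\operatorname{reg}$. Almost surely $\lambda$ is not a split point. For a split point $z$, let $L(z)$ be the length of the gap it split, and put $e(z)=\operatorname{reg}(z,m(z))$.

Call $z$ a *path point* if the gap it split contains $\lambda$. Call a gap *sealed* if its endpoints carry the same label. All descendants of a sealed gap are sealed. Along any nested sequence of gaps, each length is at most $2/3$ of the previous one.

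**Step 1: reduction to one path point.** Suppose some split gap containing $\lambda$ is sealed, and take the first such gap. The output at $\lambda$ is the label of its endpoints. By convexity, the regret of this label at $\lambda$ is at most its regret at one of the endpoints.

Otherwise, the output is the label of a path point within distance $\delta$ of $\lambda$.

In both cases, the output has regret at most $\operatorname{reg}(z,k)+2\delta$, where $z$ is a path point that split an unsealed gap and $k$ is its label.

**Step 2: tracing the label.** There are path points $y_0,\dots,y_q=z$ such that $y_0$ is the anchor of $k$ and each $y_j$ received its label from $y_{j-1}$ by rule (iii). The gap between $y_{j-1}$ and $y_j$ is sealed, so this sequence is monotone. By symmetry, assume it is increasing.

Let $c_j$ be the anchor of $m(y_j)$. If $m(y_j)=k$, put $t_j=0$. Otherwise $c_j<y_0$, because $c_j\le y_{j-1}$ and all labeled points of $[y_0,y_{j-1}]$ carry $k$. In that case put

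$$t_j=\frac{y_j-y_{j-1}}{y_{j-1}-c_j}\le2 .$$

We claim that

$$\operatorname{reg}(y_j,k)\le(1+t_j)\operatorname{reg}(y_{j-1},k)+t_je(c_j)+e(y_j).\tag{1}$$

This is immediate if $m(y_j)=k$. Otherwise, consider the affine function $f(\nu)=\operatorname{reg}(\nu,k)-\operatorname{reg}(\nu,m(y_j))$. It satisfies

$$f(y_j)=(1+t_j)f(y_{j-1})-t_jf(c_j).$$

Since $f(y_{j-1})\le\operatorname{reg}(y_{j-1},k)$ and $f(c_j)\ge-e(c_j)$, we get (1).

For $j\ge2$ we have $1+t_j\le(y_j-y_0)/(y_{j-1}-y_0)$. Also $y_q-y_0\le3(y_1-y_0)$, because $y_q$ lies in the gap split by $y_1$. Hence $\prod_j(1+t_j)\le9$, and iterating (1) gives

$$\operatorname{reg}(z,k)\le9\sum_{j=0}^qe(y_j)+9\sum_{j=1}^qt_je(c_j).\tag{2}$$

**Step 3: the weight placed on an anchor.** Suppose $t_j>0$, and let $d=y_{j-1}-c_j$. Then

$$L(y_j)/3\le d\le|\lambda-c_j|,\qquad|\lambda-c_j|+\delta\le d+2L(y_j)\le7d.$$

It follows that

$$t_j\le\frac{5L(y_j)}{|\lambda-c_j|+\delta},\qquad L(y_j)\le3|\lambda-c_j|.$$

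For a model $m$, let $\ell(m)$ be the value of $L$ at the first path point that drew $m$, or $0$ if there is none. Summing a geometric series shows that the total weight $\sum_{j:c_j=c}t_j$ of an anchor $c$ is at most

$$\min\Big\{45,\ \frac{15\,\ell(m(c))}{|\lambda-c|+\delta}\Big\}.$$

Now suppose $c$ has positive weight and is not a path point. The first path point that drew $m(c)$ split an unsealed gap, yet it did not become the anchor. So $c$ was created earlier, and $L(c)\ge\ell(m(c))$.

By (2), the regret of the output at $\lambda$ is therefore at most

$$2\delta+414\sum_{z\text{ on the path}}e(z)+135\sum_{z\text{ off the path}}\frac{\ell(m(z))\,\mathbf 1\{L(z)\ge\ell(m(z))\}}{|\lambda-z|+\delta}\,e(z).\tag{3}$$

**Step 4: expectations.** Expression (3) no longer involves the labels. It depends only on the split points and the drawn models, and these evolve independently in disjoint gaps.

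The split point of a gap $I$ has conditional density at most $3/|I|$. For any $\nu$ and $\ell>0$, the sum of $3/|I|$ over gaps $I\ni\nu$ with $|I|\ge\ell$ is at most $9/\ell$. Put

$$B_\lambda=\int_0^1\frac{\mathbb E\operatorname{reg}(\nu,g(x,\nu))}{|\lambda-\nu|+\delta}\,d\nu .$$

A split gap containing both $\lambda$ and $\nu$ has length at least $(|\lambda-\nu|+\delta)/2$. So the first sum in (3) has mean at most $18B_\lambda$.

Next, condition on the path points and their draws, which fixes every $\ell(m)$. For $\ell(m)>0$, the off-path points with $m(z)=m$ and $L(z)\ge\ell(m)$ have intensity at most $9\Pr\{g(x,\nu)=m\}/\ell(m)$ at $\nu$. The factor $\ell(m)$ cancels, so the second sum has mean at most $9B_\lambda$.

Integrating over $x$ proves the first claim. For the second, take $\delta=r$ and use $\int_0^1(|\lambda-\nu|+\delta)^{-1}d\nu\le2\log(1+1/\delta)$. ∎

### A.3 The upper bound for any number of metrics

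We may assume $\beta\le1$, since otherwise Theorem 3.3 is trivial. Let $\delta=1/n$.

**Discretization.** Let $U$ consist of the trade-offs whose coordinates are multiples of $(Kn)^{-2}$. Add a symbol $\star$, which will track squared error, and put $U_+=U\cup\{\star\}$. Then $\log|U_+|\le3n\beta$. Every $\mu$ is within $\ell_1$ distance $1/(Kn^2)$ of some $u\in U$.

For $S\in[0,1]^{M\times K}$ and $Z$ uniform on the simplex, define the smoothed table

$$S^Z=(1-\delta)S+\delta(SZ)\mathbf 1^\top .$$

It satisfies $\|S^Z-S\|_\infty\le\delta$ and $h_{S^Z}(\mu)=h_S((1-\delta)\mu+\delta Z)$.

The points $(1-\delta)\mu+\delta Z$ and $(1-\delta)u+\delta Z$ are uniform on simplices of scale $\delta$. These intersect in a simplex of scale at least $\delta-\|\mu-u\|_1/2$. The total variation distance between the two laws is thus at most $K\|\mu-u\|_1/(2\delta)\le1/(2n)$. So any router $g'$ that uses smoothed tables satisfies

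$$\sup_\mu\mathcal E_P(\mu,g')\le\max_{u\in U}\mathcal E_P(u,g')+1/n.\tag{4}$$

**One round.** Fix a positive probability vector $w$ on $U_+$, a list of decisions $\sigma\in[M]^U$, and a table $\widetilde T\in[0,1]^{M\times K}$. For a finitely supported law $p$ of $S$, define

$$F_u(\Psi)=\mathbb E\big\langle u,\Psi_{h_{S^Z}(u)}-\Psi_{\sigma(u)}\big\rangle\quad(u\in U),$$

$$F_\star(\Psi)=\mathbb E\|S^Z-\Psi\|^2-\|\widetilde T-\Psi\|^2,$$

$$\operatorname{err}(\Psi)=\sum_{u\in U}w(u)\operatorname{reg}_\Psi(u,\sigma(u)).$$

Each $F_u$ with $u\in U$ is linear in $\Psi$, and $F_\star$ is affine. Let $\mathcal Y=\{0,1\}^{M\times K}$.

**Lemma A.1.** *Let $\alpha\in(0,1]$ and $\tau\ge\delta$. Let $(c_0,B,\Lambda)$ be either*

$$\big(11MK\tau+3\alpha^2,\ 4\alpha/\tau,\ 8/\alpha\big)\qquad\text{or}\qquad\big(3\delta+\alpha,\ 0,\ 2/\alpha\big).$$

*Then there are a law $p$ and positive probability vectors $q(\cdot\mid y)$ on $U_+$, for $y\in\mathcal Y$, with the following property. For every $u\in U_+$ and every law $Q$ on $\mathcal Y$ with mean $\Psi$,*

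$$F_u(\Psi)\le c_0+B\operatorname{err}(\Psi)+\Lambda\Big(1-\mathbb E_{y\sim Q}\sqrt{w(u)/q(u\mid y)}\Big).\tag{5}$$

*Proof.* For a law $\pi$ on $U_+\times\mathcal Y$, define

$$\begin{aligned}G(p,q;\pi)={}&\sum_{u,y}\pi(u,y)\Big[F_u(y)-\Lambda\Big(1-\sqrt{w(u)/q(u\mid y)}\Big)\Big]\\&-B\sum_u\operatorname{err}\Big(\sum_y\pi(u,y)\,y\Big).\end{aligned}$$

It suffices to find $p,q$ with $\max_\pi G\le c_0$, because (5) is the case where $\pi$ is concentrated on one value of $u$.

We use Sion's (1958) theorem in the following form. For a continuous function on a product of convex sets, convex in the first argument and concave in the second, with the second set compact, $\inf\max=\max\inf$. It applies here, since $p$ enters linearly through finitely many coefficients. So it is enough to show $\inf_{p,q}G<c_0$ for each $\pi$.

Fix $\pi$. Let $v$ be its marginal on $U_+$, and let $\bar Q$ be its marginal on $\mathcal Y$, with mean $\bar\Psi$. Let $Q_u$ be the conditional law given $u$, with mean $\Psi_u$. (Take $Q_u=\bar Q$ if $v(u)=0$.) Put

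$$a_u=\|\Psi_u-\bar\Psi\|_\infty,\qquad d_u=\sum_y\Big(\sqrt{v(u)Q_u(y)}-\sqrt{w(u)\bar Q(y)}\Big)^2 .$$

As $q(u\mid y)$ tends to the posterior $\pi(u\mid y)$, the quantity $\mathbb E_\pi[1-\sqrt{w/q}]$ tends to $\frac12\sum_ud_u$. It therefore suffices to find one table $S$ for which

$$\sum_uv(u)F_u(\Psi_u)<c_0+B\sum_uv(u)\operatorname{err}(\Psi_u)+\frac\Lambda2\sum_ud_u.\tag{6}$$

Let $A_u=\sum_y\sqrt{Q_u(y)\bar Q(y)}\le1$. Then $d_u=v(u)+w(u)-2A_u\sqrt{v(u)w(u)}$. This is at least $v(u)(1-A_u^2)$, and also at least $(\sqrt{v(u)}-\sqrt{w(u)})^2$. Le Cam's inequality gives $a_u^2\le\mathrm{TV}(Q_u,\bar Q)^2\le1-A_u^2$. Hence

$$v(u)a_u^2\le d_u,\qquad\text{and}\qquad v(u)\le4d_u\ \text{ whenever }v(u)>4w(u).\tag{7}$$

Also, if $\|S-\Psi_u\|_\infty\le b$, then $F_u(\Psi_u)\le2(b+\delta)$ for every $u\in U_+$. For $u=\star$ we have in addition $F_\star(\Psi_\star)\le(b+\delta)^2$.

*The second triple.* Take $S=\bar\Psi$. Then $F_u(\Psi_u)\le2\delta+\alpha+a_u^2/\alpha$, and (7) gives (6).

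*The first triple.* Call $u\in U$ *regular* if

$$a_u\le\alpha,\qquad v(u)\le4w(u),\qquad\operatorname{err}(\Psi_u)\le\tau.$$

Among the tables $\Psi_u$ with $u$ regular, choose a basis $\Psi^1,\dots,\Psi^J$ of their span with the largest volume. Then $J\le MK$. By Cramer's rule, each regular $\Psi_u$ is a combination of this basis with coefficients in $[-1,1]$. Take $S=J^{-1}\sum_i\Psi^i$, or $S=\bar\Psi$ if $J=0$. In both cases $\|S-\bar\Psi\|_\infty\le\alpha$.

For $u\in U$ we have $F_u(S)\le2\delta$ and $F_u(\Psi^i)\ge-\operatorname{reg}_{\Psi^i}(u,\sigma(u))$. So for regular $u$,

$$F_u(\Psi_u)\le\sum_i|F_u(\Psi^i)|\le2MK\delta+2\sum_i\operatorname{reg}_{\Psi^i}(u,\sigma(u)).$$

Using $v\le4w$ and $\operatorname{err}(\Psi^i)\le\tau$, we obtain

$$\sum_{u\text{ regular}}v(u)\big[F_u(\Psi_u)-2MK\delta\big]\le8MK\tau .$$

If $u\in U$ is not regular, we bound $v(u)[F_u(\Psi_u)-2\delta]$ in one of three ways.

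- If $a_u>\alpha$, it is at most $4v(u)a_u\le4d_u/\alpha$.
- If $v(u)>4w(u)$, it is at most $v(u)\le4d_u/\alpha$.
- Otherwise $a_u\le\alpha$ and $\operatorname{err}(\Psi_u)>\tau$, and it is at most $4\alpha v(u)\le Bv(u)\operatorname{err}(\Psi_u)$.

Finally, $F_\star(\Psi_\star)\le3\delta^2+3\alpha^2+3a_\star^2$, so

$$v(\star)\big[F_\star(\Psi_\star)-2\delta\big]\le3\alpha^2+4d_\star/\alpha.$$

Adding these bounds gives (6), because $2MK\delta+8MK\tau<11MK\tau$. ∎

*Proof of Theorem 3.3.* Condition on the first sample. Round the entries of $\widehat\Phi$ to multiples of $1/n$, which changes its squared error by at most $2/n$. Round the entries of each new $Y_t$ randomly to $\{0,1\}$, preserving their conditional means.

Start with $w_1$ uniform on $U_+$. Given $w_t$, define a plug-in router $g_t$ as follows. On a query $x$:

1. Draw $\sigma(u)$ from $\hat g(x,u)$ for each $u\in U$.
2. Apply Lemma A.1 to $(w_t,\sigma,\widehat\Phi(x))$, obtaining $p$ and $q$.
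3. Draw $S\sim p$ and output $S^Z$.

To update the weights, carry out steps 1 and 2 at $x=X_t$ and set $w_{t+1}=q(\cdot\mid Y_t)$. Only finitely many inputs to the lemma can occur, so no measurability issue arises. The final router $g'$ uses $g_t$ with $t$ uniform on $[n]$.

Let $\gamma_t(u)$ be the conditional mean of $\sqrt{w_t(u)/w_{t+1}(u)}$ given everything before round $t$. Apply (5) with $Q$ equal to the law of $Y_t$ given $X_t$, and average over $X_t$ and $\sigma$. For $u\in U$ this gives

$$\mathcal E_P(u,g_t)-\mathcal E_P(u,\hat g)\le c_0+B\sup_\mu\mathcal E_P(\mu,\hat g)+\Lambda\big(1-\gamma_t(u)\big).\tag{8}$$

For $u=\star$, the same bound holds with the difference of mean squared errors on the left.

The product $\prod_{t\le n}\gamma_t(u)^{-1}\sqrt{w_t(u)/w_{t+1}(u)}$ has mean one. By telescoping and the inequality $-\log\gamma\ge1-\gamma$, it is at least $|U_+|^{-1/2}\exp\sum_t(1-\gamma_t(u))$. Summing over $u$ and applying Jensen's inequality gives

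$$\mathbb E\max_{u\in U_+}\sum_{t\le n}\big(1-\gamma_t(u)\big)\le\tfrac32\log|U_+|\le5n\beta .$$

Now average (8) over $t$ and use (4). Both conclusions of the theorem follow with $CD$ replaced by

$$c_0+Br+5\Lambda\beta+2/n.\tag{9}$$

If $MKr\le\sqrt\beta$, then $D=(MKr\beta)^{1/3}\ge MKr$. Use the first triple with $\tau=D/(MK)\ge\delta$ and $\alpha=\beta/D\le1$. Then $\alpha^2\le D$, $Br=4D$ and $\Lambda\beta=8D$.

Otherwise $D=\sqrt\beta$, and we use the second triple with $\alpha=\sqrt\beta$.

In both cases (9) is $O(D)$. ∎

### A.4 The lower bound

Both constructions follow one template. We specify a query distribution and a base table $\Phi^0(x)$. Each row is given as an affine function on the simplex with values in $[1/4,3/4]$. Some models come in pairs of *twins* with identical rows. Any surplus models have all entries equal to 1.

Under $P_0$, the entries $Y_{m,1}$ are conditionally independent Bernoulli variables with means $\Phi^0_{m,1}(X)$. For $k\ge2$, we set $Y_{m,k}=\Phi^0_{m,k}(X)$. The fixed router $g$ always chooses a model that is optimal for $\Phi^0$.

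The class consists of distributions $P_u$ indexed by trade-offs $u$ whose first coordinate is at least $1/2$. Each query *marks* certain trade-offs at which $g$ chooses a twin. If $x$ marks $u$, then $P_u$ raises the mean first metric of the *other* twin in that pair by $A(x)\le1/8$. At all other queries, $P_u$ agrees with $P_0$.

We use three facts.

**(F1)** Under $P_u$, the router $g$ has regret at most $A(x)$ when it chooses the raised twin, and zero regret otherwise. This holds because the unraised twin keeps the optimal value unchanged.

**(F2)** Suppose $x$ marks $u$, and every model outside the pair has base regret at least $A(x)/2$ at $u$. Then under $P_u$, every choice at $(x,u)$ other than $g(x,u)$ has regret at least $A(x)/2$.

**(F3)** Let $L_u$ be the likelihood ratio of $2n$ samples from $P_u$ against $P_0$. Then

$$\mathbb E_0L_uL_{u'}\le\exp\Big(11n\,\mathbb E\big[A(X)^2\,\mathbf 1\{P_u\text{ and }P_{u'}\text{ raise the same model at }X\}\big]\Big).$$

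To see (F3), note that raising a Bernoulli mean $\phi$ by $A$ gives the likelihood ratio $1+A(Y-\phi)/(\phi(1-\phi))$. Its variance is at most $16A^2/3$. The ratios for different models are independent given $X$.

#### Proof of Theorem 3.1 for K = 2

**Construction.** Let $J=\lfloor\min\{\eta,1/8\}\log_2n\rfloor$. A query is a pair $(j,I)$. Here $j$ is uniform on $[J]$, and $I=[a,b]$ is a uniform dyadic subinterval of $[0,1/2]$ of length $2^{-j}$. Each such query has probability $2^{1-j}/J$. The four rows are

$$\tfrac12,\qquad\tfrac12,\qquad\tfrac12+\tfrac{\lambda-a}4,\qquad\tfrac12+\tfrac{b-\lambda}4 .$$

The first two models are twins, and they are optimal exactly on $I$. The router $g$ chooses the second twin on the central $2/7$ of $I$, and the first twin on the rest of $I$.

Divide $I$ into seven equal parts. The query marks the interiors of the second, fourth and sixth parts. Let $A(j,I)=rJ2^j/8$, and let $u$ range over $[0,1/2]$.

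For large $n$ we have $A(j,I)\le2^{-j}/14$. At a marked point, the models outside the pair have base regret at least $2^{-j}/28$. So (F2) applies.

**The fixed router.** Fix $u$ and $\lambda$. At each scale $j$, at most one query marks $u$. By (F1), that query contributes at most $r/4$ to $\mathcal E_{P_u}(\lambda,g)$. It contributes only if

$$2^{-j}/14\le|\lambda-u|\le2^{-j}.$$

This holds for at most four values of $j$. Hence $\mathcal E_{P_u}(\lambda,g)\le r$.

**Plug-in routers.** By (F3), $\mathbb E_0L_u^2\le\exp(nr^2J2^J)=1+o(1)$. So the laws of the sample under $P_u$ and $P_0$ are $o(1)$ apart in total variation, uniformly in $u$.

Fix a query $(j,I)$ and a table. Take any $\nu$ in the interior of the second part of $I$. At the three marked points $\nu$, $\nu+2|I|/7$ and $\nu+4|I|/7$, the router $g$ chooses the first, second and first twin. By Lemma 2.1(a), the table disagrees with $g$ at one or more of these points. It therefore disagrees with $g$ on a marked set of measure at least $|I|/7$.

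Now draw $u$ uniformly from $[0,1/2]$. For each $j$, consider the event that the query $(j,I)$ with $u\in I$ marks $u$, and that the learned table for this query disagrees with $g$ at $u$.

If the sample comes from $P_0$, it is independent of $u$, and this event has probability at least $1/7$. If it comes from $P_u$, the probability is at least $1/7-o(1)$. By (F2), each such event adds at least $r/8$ to the excess risk at $u$. The average excess risk is thus at least

$$\big(\tfrac17-o(1)\big)\frac{rJ}8\ \ge\ c\,r\log n.\qquad∎$$

#### Proof of Theorem 3.1 for K ≥ 3

**Parameters.** If $K\ge4$ and $M\ge10$, let $s=2$ and $N_1=\min\{M,\sqrt\varepsilon/r\}$. Otherwise let $s=1$ and $N_1=\min\{M,\sqrt\varepsilon/r,\,r/\varepsilon\}$. In both cases $N_1\ge\max\{1,N_*/10\}$.

Let $J\ge1$ be the largest integer with $J^s\le N_1$ and $(J+2)^s+J^s\le M$. Then $N=J^s$ is at least an absolute constant times $N_*$. For a small constant $c_1=c_1(\eta)\le1/1792$, set

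$$\rho=(Nr\varepsilon)^{1/3},\qquad\theta=\tfrac14(r/\rho)^{1/s},\qquad A=c_1\varepsilon/\rho .$$

We have $\rho^2\le\varepsilon$ and $\rho/r\ge n^{2\eta/3}$. Consequently

$$(4J\theta)^s=\rho^2/\varepsilon\le1,\qquad\theta\le n^{-\eta/3},\qquad A\le\frac{\theta}{448J}.\tag{10}$$

For the last inequality it is enough that $(r/(\rho N))^{1/s}\ge\varepsilon/\rho$. When $s=1$, this says $N\le r/\varepsilon$. When $s=2$, it says $r^2\ge\rho^2\varepsilon$, which follows from $r\ge\varepsilon\ge\rho^2$.

**Construction.** On the simplex, use the coordinates $t=6\mu_2$ and $y_i=6\mu_{2+i}$ for $i\le s$. The index $u$ ranges over the cube $(t,y)\in[0,1]^{1+s}$, with $\mu_k=0$ for $k>s+2$. On this cube $\mu_1\ge1/2$.

A query $x=(v,b)$ is uniform on $[-\frac18,\frac18]^s\times[\frac14,\frac12]^s$. It defines the sheared coordinates $z=y-tv-b$. For $0\le j\le J+1$, let

$$\psi_j(\zeta)=-\frac1{J+1}\sum_{l=0}^{j-1}(\zeta-l\theta).$$

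For each $\mathbf j\in\{0,\dots,J+1\}^s$, create a model with row

$$\frac12+\frac1{56}\sum_{i\le s}\psi_{j_i}(z_i).$$

This lies in $[1/4,3/4]$, because $|z_i-l\theta|\le7$ on the whole simplex. Give the model a twin when $\mathbf j\in[J]^s$.

Since $\psi_{j+1}-\psi_j=-(\zeta-j\theta)/(J+1)$, the pair $\mathbf j$ is optimal exactly on the *tube*

$$\{\mu:(j_i-1)\theta\le z_i\le j_i\theta\text{ for all }i\}.$$

The *core* of the tube is the part where each $z_i$ lies in the middle half of its range. On the core, every other model has base regret at least $\theta/(448J)\ge A$. The part of each tube with $t\in[0,1]$ has $y\in[\frac18,\frac78]^s$, so it lies inside the cube in the coordinates $(t,y)$.

The router $g$ chooses an optimal index $\mathbf j$, breaking ties in a fixed way. Within a pair, it chooses the second twin if $t\in[0.3,0.7]$ and the first twin otherwise. A query marks $u$ if $u$ lies in one of its cores and

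$$t\in[0,0.2]\cup[0.4,0.6]\cup[0.8,1].$$

Thus (F2) applies.

**The fixed router.** Take two trade-offs whose $t$-coordinates differ by $d$. We claim that

$$\Pr_x\{\text{both lie in a common tube}\}\le(4J\theta)^s\min\{1,8\theta/d\}^s.\tag{11}$$

Indeed, their $z_i$-coordinates must differ by at most $\theta$. This confines $v_i$ to an interval of length $2\theta/d$. Given $v$, lying in some tube confines $b_i$ to an interval of length $J\theta$. Each of these variables has density 4, which proves (11).

Under $P_u$, the router $g$ chooses the raised twin at $\mu$ only if $u$ and $\mu$ share a tube and $d\ge0.1$. By (F1), (10) and (11),

$$\mathcal E_{P_u}(\mu,g)\le A(4J\theta)^s(80\theta)^s\le400c_1r\le r .$$

**Every table fails in every tube.** Fix a query and a tube. Cut the range of each $z_i$ in the core into three equal parts. In the coordinates $(t,z)$, define the following marked boxes in the cube.

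- The $2^{s+1}$ *corner boxes* have $t\in[0,0.2]$ or $t\in[0.8,1]$, and each $z_i$ in one of its two outer parts.
- The *central box* has $t\in[0.4,0.6]$, and each $z_i$ in its middle part.

The shear preserves volume, so each box has volume $V=(\theta/6)^s/5$.

A convex set that meets all corner boxes contains the central box. Otherwise, choose a point of the set in each corner box. Some central point $o$ lies outside the convex hull of these points. So some linear functional is strictly smaller at all of them than at $o$. This fails for the corner box whose position relative to $o$ matches the signs of the functional's coefficients.

Apply this to the region where a table chooses the first twin, which is convex by Lemma 2.1(a). Either this region misses a corner box entirely, or it contains the central box. In both cases, the table disagrees with $g$ on the whole of at least one box.

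**The data do not favor any box.** For a box $H$, let $L_H$ be the average of $L_u$ over $u\in H$. Then $\mathbb E_0L_H=1$. Put

$$\kappa=11nA^2(4J\theta)^s=11c_1^2\log n .$$

By (10), we can choose $c_1$ so that $\kappa\le\frac14\log(1/\theta)$.

Let $u,u'$ be independent and uniform on $H$, and let $d$ be the distance between their $t$-coordinates. Then $\Pr\{d\le\sqrt\theta\}\le10\sqrt\theta$. By (F3) and (11),

$$\mathbb E_0L_H^2\le\mathbb E\exp\big(\kappa\min\{1,8\theta/d\}\big)\le10\theta^{1/4}+\exp\big(2\sqrt\theta\log(1/\theta)\big).$$

The right side is $1+o(1)$, uniformly over queries and boxes. A tube has at most nine boxes. So for large $n$, with $H$ ranging over the boxes of one tube,

$$\mathbb E_0\min_HL_H\ge1-\sum_H\mathbb E_0|L_H-1|\ge\tfrac12 .$$

**Conclusion.** Average over $u$ in the unit cube and change measure to $P_0$:

$$\int\mathbb E_{P_u}\mathcal E_{P_u}(u,\hat g)\,du=\mathbb E_0\int L_u\,\mathcal E_{P_u}(u,\hat g)\,du .$$

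Fix the sample, the test query and the realized table. None of these depends on $u$. By (F2), each of the $N$ tubes contains a box on which the regret is at least $A/2$. That box contributes at least $(A/2)V\min_HL_H$ to the integral, and boxes of different tubes are disjoint. The average excess risk is therefore at least

$$\frac{ANV}4=\frac{c_1\rho}{20\cdot24^s}\ \ge\ c\,(N_*r\varepsilon)^{1/3}.\qquad∎$$

### A.5 Proof of Corollary 3.5

Take the class just constructed with $K=3$, $M=4$ and $r=\log n/n$. The map $u\mapsto P_u$ is continuous in total variation on each of the three closed slabs of marked $t$-values, and it equals $P_0$ elsewhere. So the class is totally bounded.

The expected excess risk of an algorithm is uniformly continuous in $P$ over this class, uniformly over algorithms with $2n$ samples and over trade-offs. Hence some finite subclass $\mathcal P_n$ retains half of the lower bound.

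Place $\mathcal P_{n_1},\mathcal P_{n_2},\dots$ on disjoint query spaces, and let $\mathcal P$ be their union. The plug-in lower bound at $n_j$ is inherited from $\mathcal P_{n_j}$.

For the upper bound at $n_j$, a single observation reveals which subclass $\mathcal P_{n_i}$ contains $P$.

- If $i\ge j$, use the fixed router of that subclass. Its risk is at most $\log n_i/n_i\le\log n_j/n_j$.
- If $i<j$, there are finitely many candidate distributions. They can be told apart with error probability exponentially small in the sample size. Use the oracle router of the selected candidate. Its risk is at most $\log n_j/n_j$, provided $n_j$ was chosen large enough given $n_1,\dots,n_{j-1}$. ∎
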